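# Sharp limits of trajectory preservation under neuron splitting in homogeneous neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuron splitting maps a gradient flow trajectory of a homogeneous network to a trajectory of a wider network. We ask whether the wider network actually follows this trajectory, and show that the answer changes at depth three. For two-layer networks, splitting preserves the stability of gradient flow. For a three-layer leaky ReLU network, we construct an open set of datasets and initializations on which the narrow flow is unique and analytic, with limiting margin at most $\delta$. After almost every sufficiently small perturbation of the split initialization, the wide flow reaches a margin bounded below independently of $\delta$. Some gradient flow from the exact split does the same. The underlying finite-time discontinuity occurs for both ReLU and leaky ReLU, in every fully-connected architecture of depth at least three whose input and first two hidden layers have width at least two. Finally, for gradient descent on the three-layer example, the largest perturbation that the embedding tolerates has the order of the step size.

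## 1 Introduction

Gradient flow on a homogeneous network converges in direction to a Karush-Kuhn-Tucker (KKT) point of the max-margin problem once the loss is small [8, 10]. Zhang, Zhang and Luo [13] related these limits across widths through a linear isometry $T$ that splits one neuron into proportional copies. Their static result is that $T$ maps KKT points to KKT points. Their dynamic result is that the wide trajectory from $T\theta(0)$ is $T\theta(t)$, so that the two limit directions also correspond under $T$.

The dynamic result invokes uniqueness of gradient flow, called (A4) in [13]. For a ReLU-like activation, gradient flow is a differential inclusion. Split parameters are very special points for this inclusion, because all copies meet each activation boundary at the same moment. This raises a question: *if the narrow flow is well behaved, must a wide network initialized at or near the split follow it?*

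We show that the answer is yes with two layers and no with three. Our contributions are as follows.

1. **Two layers.** If the narrow flow is stable under small perturbations, then so is its image under $T$. No assumption on the wide network is needed (Theorem 4.1).
2. **An unbounded margin gap.** With three layers and leaky ReLU, an arbitrarily small perturbation of the split can increase the limiting margin by an arbitrarily large factor. This happens although the narrow flow is analytic and its embedded limit is a local maximizer of the wide margin (Theorem 5.1).
3. **General architectures.** The finite-time discontinuity occurs on an open set at every depth at least three and all widths at least two, including for ReLU (Theorem 5.3).
4. **A sharp threshold for gradient descent.** With step size $h$ and perturbation size $\varepsilon$, the embedding in our example survives over the relevant time interval if $\varepsilon\ll h$ and fails if $\varepsilon\gg h$ (Theorem 6.1).

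Section 2 reviews earlier work, and Section 3 fixes notation. Sections 4 and 5 treat two-layer and deep networks. Section 6 turns to gradient descent, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Related work

**Network embedding principles.** Embeddings of critical points go back to Fukumizu and Amari [7] and were extended to deep networks in [14]. Ding, Li and Sun [4] study the geometry of the resulting stationary sets in two-layer networks. The familiar instability in this literature is that a minimum can become a saddle after splitting. For a smooth loss, the time needed to leave such a saddle diverges as the perturbation vanishes. More generally, Yang et al. [12] show that under a Lipschitz, permutation-equivariant update, the distance between two neurons grows at most exponentially. In our examples the separation time stays bounded as the perturbation vanishes.

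**Non-smooth training dynamics.** It is known that gradient flow can branch at a ridge of the loss [5, Appendix B], [11, Appendix I]. Lyu et al. [11] compare a wide two-layer network with a two-neuron network under a non-branching assumption. They also exhibit linear KKT classifiers with much smaller margin than the nonlinear optimum, and our dataset has this feature too. Li, Zhou and Yan [9] obtain finite but arbitrarily large gaps between the sensitivities of gradient descent and gradient flow at a boundary crossing. Zhao et al. [15] show that rare disagreements between ReLU gates can make stochastic gradient descent depart from gradient flow in a joint limit, which is close in spirit to Theorem 6.1. We also use Filippov's theory of sliding motion [6].

To our knowledge, the new phenomenon here is that splitting itself turns a stable flow into a discontinuous one, on an open set of data and initializations and with an unbounded effect on the margin.

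## 3 Preliminaries

**Basic notation.** Norms are Euclidean, $e_1,e_2$ are coordinate vectors, and $\partial^\circ$ is the Clarke subdifferential [2]. Networks are fully-connected and bias-free, with $D$ layers of weights and activation
$$\sigma(z)=\max(z,\alpha z),\qquad 0\le\alpha<1.$$
For data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, the loss and normalized margin are
$$\mathcal L(\theta)=\sum_i e^{-y_i\Phi(\theta;x_i)},\qquad \gamma(\theta)=\frac{\min_i y_i\Phi(\theta;x_i)}{\|\theta\|^D}.$$

**Definition 3.1 (Neuron splitting [13]).** Fix $k\ge2$ and $c_1,\dots,c_k>0$ with $\sum_jc_j^2=1$. The map $T$ replaces one hidden neuron by $k$ copies and multiplies the incoming and outgoing weights of copy $j$ by $c_j$. The wide network has parameters $\eta$, output $\tilde\Phi$ and loss $\tilde{\mathcal L}$.

**Gradient flow.** An *arc* is a locally absolutely continuous curve. A *gradient flow* is an arc with $\dot\theta\in-\partial^\circ\mathcal L(\theta)$ almost everywhere. *Gradient descent* is the iteration $\theta^{m+1}\in\theta^m-h\,\partial^\circ\mathcal L(\theta^m)$, with any measurable selection. We use three standard facts.

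- **(F1)** A gradient flow exists on $[0,\infty)$ from every point. Every gradient flow satisfies $\frac{d}{dt}\mathcal L=-\|\dot\theta\|^2$ almost everywhere [1, 3], and hence $\|\theta(t)-\theta(0)\|\le\sqrt{t\,\mathcal L(\theta(0))}$.
- **(F2)** A sequence of gradient flows with convergent initial points has a subsequence that converges locally uniformly to a gradient flow. The same holds for linearly interpolated gradient descent with $h\to0$ [1, 6].
- **(F3)** If $\mathcal L(\theta(t_1))<1$, then $\log(1/\mathcal L)/\|\theta\|^D$, which is a lower bound on $\gamma$, is non-decreasing for $t\ge t_1$. Moreover $\|\theta\|\to\infty$, and $\theta/\|\theta\|$ converges to the direction of a KKT point of $\min\frac12\|\theta\|^2$ subject to $y_i\Phi(\theta;x_i)\ge1$ [8, 10].

**Definition 3.2 (Stable flow).** A gradient flow $\theta$ is *stable* on $[0,\tau]$ if there are $C,\varepsilon_0>0$ with the following property. For every $t\le\tau$, every integrable forcing $e$, and every arc $\vartheta$ on $[0,t]$ with $\dot\vartheta\in-\partial^\circ\mathcal L(\vartheta)+e$,
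$$E(t):=\|\vartheta(0)-\theta(0)\|+\int_0^t\|e\|\le\varepsilon_0\quad\Longrightarrow\quad\|\vartheta(t)-\theta(t)\|\le C\,E(t).$$

A stable flow is the only gradient flow from its initial point. By Grönwall's inequality, a flow is stable whenever the loss is $C^2$ near its path.

## 4 Stability of the embedding: Two-layer setting

For two-layer networks, trajectory preservation holds in a robust form.

**Theorem 4.1 (Splitting preserves stability at depth two).** Let $D=2$, with any width, dataset and splitting $T$. If $\theta$ is a stable gradient flow on $[0,\tau]$, then $T\theta$ is a stable gradient flow of the wide network. In particular, every wide gradient flow starting sufficiently near $T\theta(0)$ satisfies
$$\sup_{t\le\tau}\|\eta(t)-T\theta(t)\|\le C\,\|\eta(0)-T\theta(0)\|.$$

*Proof.* The copies interact only through the network outputs, which are Lipschitz in the parameters. Each copy therefore solves the narrow inclusion with a small forcing. See Appendix A. ∎

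With a second hidden layer, the copies also interact through the activation pattern of that layer, and this interaction is discontinuous.

## 5 Failure of the embedding: Deep setting

### 5.1 An unbounded margin gap at depth three

Let $0<\alpha<1$ and $d\ge2$. Take the three-layer network with one neuron in each hidden layer, and write its two upper weights as $-A$ and $-b$. Splitting its first hidden neuron gives the pair
$$\Phi(\theta;x)=-A\,\sigma\big(-b\,\sigma(w\cdot x)\big),\qquad \tilde\Phi(\eta;x)=-A\,\sigma\Big(-\sum_{j=1}^kb_j\,\sigma(w_j\cdot x)\Big).$$
Since $\sigma(-\sigma(z))=-\alpha z$, the narrow network equals $\alpha Ab\,w\cdot x$ whenever $b>0$.

A *$\delta$-dataset* has labels $(+1,+1,-1)$ and inputs satisfying
$$\|x_1-(e_1+\delta e_2)\|<\delta^2,\qquad\|x_2-(-e_1+\delta e_2)\|<\delta^2,\qquad\|x_3+e_2\|<\delta^2.$$
Initial points are taken from the open cone
$$U=\{(A,b,w):\ A>b>\|w\|,\ \ w\cdot e_2>0,\ \ w\cdot e_1\ne0\},$$
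which does not depend on $\delta$.

**Theorem 5.1 (Discontinuity of the implicit bias at a split).** Fix $\alpha\in(0,1)$, $T$, and a compact set $K\subset U$. There are $c,C,\delta_0>0$ such that the following holds for every $\delta<\delta_0$, every $\delta$-dataset and every $\theta_0\in K$, with $t_*=C\log(1/\delta)$.

1. The narrow gradient flow from $\theta_0$ is unique, analytic, and stable on every bounded interval. Its norm diverges, its direction converges to some $\bar\theta$, and
$$\mathcal L(\theta(t_*))\ge\tfrac32,\qquad 0<\gamma(\bar\theta)\le\delta.$$
2. $T\theta(t)$ is a wide gradient flow, and $T\bar\theta$ is a local maximizer of the wide normalized margin.
3. There are a neighborhood $O$ of $T\theta_0$ and a submanifold $Z\subset O$ of codimension $k-1$ such that every wide gradient flow starting in $O\setminus Z$ satisfies
$$\tilde{\mathcal L}(\eta(t_*))\le\tfrac12,\qquad\lim_{t\to\infty}\gamma(\eta(t))\ge c.\tag{1}$$
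4. Some wide gradient flow starting exactly at $T\theta_0$ also satisfies (1).

*Proof.* The complete proof is in Appendix B.1. The mechanism is as follows. The narrow neuron crosses the hyperplane $w\cdot x_1=0$, where the kinks of the two layers cancel. In the perturbed wide network, one copy crosses first and switches the second-layer gate before the last copy arrives. This reduces the pull of $x_1$ on the lagging copy by a factor $\alpha$, and $x_2$ pushes that copy back. The copies then remain on opposite sides of the hyperplane, which forces the loss to decrease quickly. ∎

No three-layer network of any width has normalized margin above $1$ on these data. The escaping flows are therefore within a constant factor of optimal, while the embedded flow loses a factor of order $1/\delta$. If $K$ has interior, a Gaussian initialization lies in $K$ with positive probability independent of $\delta$.

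**Remark 5.2 (Consequences for trajectory preservation).** If (A4) in [13] is read as a condition on the narrow flow, parts 1 and 4 contradict Theorems 5.2 and 5.4 and Corollary 5.5 of that paper. If it also requires uniqueness of the wide flow, then it fails on an open set of data and initializations.

The gap comes from the identity $\partial^\circ\tilde\Phi(T\theta)=T\partial^\circ\Phi(\theta)$ asserted in [13]. At a kink the copies can take different slopes, so the left side can be strictly larger. The static KKT embedding needs only the inclusion $\supseteq$, and our examples do not affect it.

### 5.2 General fully-connected architectures

The preceding example uses width one and $\alpha>0$. The discontinuity itself requires neither.

**Theorem 5.3 (Splitting destroys stability at every depth at least three).** Fix $\alpha\in[0,1)$ and an architecture with $D\ge3$, $d\ge2$, and first two hidden widths $d_1,d_2\ge2$. Let $T$ split a neuron of the first hidden layer. There are $\tau,c>0$, a list of labels, and a nonempty open set of pairs (inputs, $\theta_0$) on which the following holds.

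1. The narrow gradient flow from $\theta_0$ is stable on $[0,\tau]$.
2. For almost every $\eta_0$ in a neighborhood of $T\theta_0$, every wide gradient flow from $\eta_0$ satisfies $\operatorname{dist}(\eta(\tau),\operatorname{Im}T)\ge c$. So does some gradient flow from $T\theta_0$.

*Proof.* We make the flow slide along a second-layer kink while the split neuron crosses a first-layer kink. When one copy accelerates, the reaction force of the sliding constraint pushes the others backwards. See Appendix B.2. ∎

## 6 Connection to gradient descent

The experiments in [13] use gradient descent and find that trajectories agree almost to machine precision. Discrete steps can skip the short interval during which the copies lie on different sides of a kink. We now determine how accurate the split must be for this to happen.

**Theorem 6.1 (The tolerance has the order of the step size).** In the setting of Theorem 5.1, let $K$ be a closed ball, and fix $\delta<\delta_0$ and a $\delta$-dataset. Draw $\theta^0$ uniformly from $K$, and independently draw $\xi$ uniformly from the unit sphere of the wide parameter space. Run gradient descent with step size $h$ from $\theta^0$ and from $\eta^0=T\theta^0+\varepsilon\xi$, for $m_*=\lfloor t_*/h\rfloor$ steps.

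1. There is $C'$ such that, for all small $\varepsilon$ and $h$, with probability at least $1-C'\varepsilon/h$,
$$\max_{m\le m_*}\|\eta^m-T\theta^m\|\le C'\varepsilon.$$
2. If $\varepsilon\to0$ and $\varepsilon/h\to\infty$, then with probability tending to one,
$$\tilde{\mathcal L}(\eta^{m_*})<\tfrac23\qquad\text{and}\qquad\tilde{\mathcal L}(T\theta^{m_*})>\tfrac43.$$

*Proof.* See Appendix C. ∎

Thus the limits $\varepsilon\to0$ and $h\to0$ do not commute. An experiment whose splitting error is far below its step size is unlikely to reveal the discontinuity.

## 7 Conclusion

The trajectory embedding can be strengthened to a stability theorem for two-layer networks, and at no greater depth. At depth three, an infinitesimal splitting error can change the limiting margin by an unbounded factor. Two questions remain open.

- We prove the margin gap for leaky ReLU and a narrow network of width one. For ReLU and for larger widths, we prove only finite-time discontinuity. Is the margin gap unbounded there as well?
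- How likely is the configuration of Theorem 5.3 along the trajectory of a large, randomly initialized network?

## A Proofs from Section 4

Throughout the appendices, statements about time derivatives hold almost everywhere.

### A.1 Proof of Theorem 4.1

Write $\theta=(\zeta,\psi)$, where $\zeta=(a,w)$ is the neuron to be split and $\psi$ collects the others. For a vector $\mu$, put
$$G_\mu(\zeta)=\sum_i\mu_i\,a\,\sigma(w\cdot x_i),$$
and let $R_\mu(\psi)$ be the corresponding sum over the other neurons. Set $\mu_i(\theta)=y_ie^{-y_i\Phi(\theta;x_i)}$.

For fixed $\theta$, the Lipschitz constant of $\mathcal L+G_{\mu(\theta)}+R_{\mu(\theta)}$ on a ball around $\theta$ tends to zero with the radius. Also, the Clarke subdifferential of a sum of functions of separate variables is the product of their subdifferentials. Hence
$$-\partial^\circ\mathcal L(\theta)=\partial^\circ G_{\mu(\theta)}(\zeta)\times\partial^\circ R_{\mu(\theta)}(\psi).$$
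Write a wide parameter as $\eta=(c_1\zeta_1,\dots,c_k\zeta_k,\psi)$ and define $\tilde\mu(\eta)$ in the same way. Since $G_\mu$ is 2-homogeneous,
$$-\partial^\circ\tilde{\mathcal L}(\eta)=\Big(\prod_jc_j\,\partial^\circ G_{\tilde\mu(\eta)}(\zeta_j)\Big)\times\partial^\circ R_{\tilde\mu(\eta)}(\psi).$$
As $\tilde\mu(T\theta)=\mu(\theta)$, the arc $T\theta$ is a wide gradient flow.

Now let $\eta$ be a wide arc with forcing $e$. Put $\Delta=\|\eta-T\theta\|$ and $\vartheta_j=(\zeta_j,\psi)$. Then $\Delta$ is comparable to $\max_j\|\vartheta_j-\theta\|$. While $\Delta\le1$, both $\tilde\mu(\eta)$ and $\mu(\vartheta_j)$ are within $C\Delta$ of $\mu(\theta)$.

The sum rule gives $\partial^\circ G_{\tilde\mu}\subseteq\partial^\circ G_\mu+\partial^\circ G_{\tilde\mu-\mu}$, and likewise for $R$. So each $\vartheta_j$ is a narrow arc with forcing of norm at most $C(\|e\|+\Delta)$. Stability of $\theta$ yields
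$$\Delta(t)\le C\Big(E(t)+\int_0^t\Delta\Big)$$
as long as the expression in parentheses stays below a fixed threshold. Grönwall's inequality bounds both that expression and $\Delta(t)$ by a constant times $E(t)$. For small $E(t)$, continuity shows that neither threshold is reached. ∎

## B Proofs from Section 5

### B.1 Proof of Theorem 5.1

The positive constants $c,C$ may change from line to line. They depend only on $\alpha,d,T,K$, and $\delta$ is small in terms of these. By reflecting the first coordinate and exchanging $x_1$ with $x_2$, we may assume $w(0)\cdot e_1<0$.

**Step 1: Equations of motion.** Let $\rho(z)=\min(z,\alpha z)$ and $H_i=\sum_jb_j\sigma(w_j\cdot x_i)$, so that $\tilde\Phi(x_i)=A\rho(H_i)$. Put $\lambda_i=e^{-y_i\tilde\Phi(x_i)}$. By Clarke's chain rule, every wide gradient flow satisfies
$$\dot w_j=b_j\sum_iy_ig_is_{ij}x_i,\qquad\dot b_j=\sum_iy_ig_i\sigma(w_j\cdot x_i),\qquad\dot A=\sum_iy_i\lambda_i\rho(H_i),\tag{2}$$
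where
$$g_i=A\lambda_ir_i,\qquad r_i\in\partial^\circ\rho(H_i),\qquad s_{ij}\in\partial^\circ\sigma(w_j\cdot x_i).$$
No further convex hull is needed, because the admissible vectors $(r_i,r_is_{i1},\dots,r_is_{ik})$ form a convex set. All slopes lie in $[\alpha,1]$. Note that $r_i=1$ if $H_i<0$ and $r_i=\alpha$ if $H_i>0$.

By (2), the quantities $A^2-\sum_jb_j^2$ and $b_j^2-\|w_j\|^2$ are conserved. They are at least $c$ near $T\theta_0$, so $A$ and $b_j$ stay positive. Since $y_ix_i\cdot e_2>0$ for all $i$, each $z_j=w_j\cdot e_2$ is non-decreasing. Thus every flow starting near $T\theta_0$ satisfies
$$A,\ b_j,\ z_j\ge c\qquad\text{for all }t\ge0.\tag{3}$$

Let $B=\{\|\eta\|<\delta^{-1/4}\}$. By (F1), such a flow stays in $B$ for $t\le c\delta^{-1/2}$. Put $p_j=w_j\cdot x_1$ and $q_j=w_j\cdot x_2$. In $B$ we have $p_j+q_j=2\delta z_j+O(\delta^{7/4})$, and so
$$c\delta\le p_j+q_j\le3\delta\|\eta\|,\qquad w_j\cdot x_3<0,\qquad g_3=A\lambda_3<A.\tag{4}$$
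Define
$$\kappa_1=\|x_1\|^2=1+O(\delta^2),\qquad\kappa_2=-x_1\cdot x_2=1+O(\delta^2),\qquad\kappa_3=-x_1\cdot x_3\in(0,2\delta).$$
Then in $B$,
$$\dot p_j=b_j\big(\kappa_1g_1s_{1j}-\kappa_2g_2s_{2j}+\alpha\kappa_3g_3\big).\tag{5}$$

**Step 2: The narrow flow.** Estimates (3) and (4) also hold for the narrow network, where we drop the index $j$. In particular $b$ stays positive, so $\Phi=\alpha Ab\,w\cdot x$ near the whole path. The flow is therefore unique, analytic, and stable on bounded intervals. It satisfies
$$\dot p=\alpha Ab\,(\kappa_1\lambda_1-\kappa_2\lambda_2+\kappa_3\lambda_3).\tag{6}$$

Initially $p<0$. While $p\le0$ and the flow is in $B$, we have $\lambda_1\ge1$, and (4) gives $\lambda_2\le e^{-c(\delta+|p|)}$. Hence $\dot p\ge c\min(1,\delta+|p|)$. So $p$ has a first zero $t_0\le C\log(1/\delta)$, and $\dot p(t_0)>0$.

Put $\eta^*=T\theta(t_0)$ and $N=\|\eta^*\|$. By (F1), (3), (4) and the conservation laws,
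$$c\le N\le C\sqrt{\log(1/\delta)},\qquad\tilde{\mathcal L}(\eta^*)<3,\qquad A,\,b_j\ge cN\ \text{ at }\eta^*.\tag{7}$$

Since $\|x_1+x_2\|\le3\delta$ and $Ab\|w\|\le\|\theta\|^3/3^{3/2}$, we have
$$\tfrac12\big(\Phi(x_1)+\Phi(x_2)\big)\le\delta\|\theta\|^3.$$
Thus $\gamma(\theta(t))\le\delta$ at all times. By convexity of the exponential, $\mathcal L\ge2e^{-\delta^{1/4}}\ge\frac32$ while the flow is in $B$. For small $\delta$ this includes the time $t_*$, whose constant is fixed in Step 3.

Finally, $\dot z\ge c\delta\mathcal L$, so (F1) gives $\dot{\mathcal L}\le-c\delta^2\mathcal L^2$. Hence $\mathcal L\to0$, and (F3) completes part 1.

**Step 3: Separated copies force a large margin.** We say that $\eta$ *straddles* if $\max_jp_j>0>\min_jp_j$.

**Lemma B.1.** Let $\eta$ be a wide gradient flow satisfying (3). Suppose that, for some $t_1\le t_0+1$, the point $\eta(t_1)$ is sufficiently close to $\eta^*$ and $\eta$ straddles immediately after $t_1$. Then $\tilde{\mathcal L}(\eta(t_*))\le\frac12$. Moreover, $\log(1/\tilde{\mathcal L})\ge c\|\eta\|^3$ for all $t\ge t_{**}$, where $t_{**}$ does not depend on $\eta$.

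*Proof.* We first show that straddling persists while the flow is in $B$. Suppose it first fails at a time $t>t_1$. There are three cases.

(a) *All $p_l(t)\le0$, and not all vanish.* By (4), near $t$ we have $H_1<0<H_2$, so $g_1\ge A$ and $g_2\le\alpha A$. By (5), every positive $p_j$ satisfies
$$\dot p_j\ge Ab_j(\kappa_1-\alpha\kappa_2)>0.$$
So $\max_jp_j$ is positive and increasing just before $t$, a contradiction.

(b) *All $p_l(t)\ge0$, and not all vanish.* Near $t$ we have $H_1>0$, so $g_1\le\alpha A$. By (4), $q_l(t)\le3\delta\|\eta\|$ for all $l$. Hence near $t$ we have $\tilde\Phi(x_2)\le C\delta^{1/4}$ and $g_2\ge\alpha A(1-C\delta^{1/4})$. If $p_j<0$, then $q_j>0$ by (4), and
$$\dot p_j\le Ab_j\big(\alpha^2-\alpha+C\delta^{1/4}\big)<0.$$
So $\min_jp_j$ is negative and decreasing just before $t$, a contradiction.

(c) *All $p_l(t)=0$.* Near $t$, all $q_l$ are positive, so all $s_{2l}=1$. Put $P_j=p_j/b_j$. By (5), $\dot P_j$ equals $\kappa_1g_1s_{1j}-p_j\dot b_j/b_j^2$ plus a term independent of $j$. Since every $p_j$ tends to zero, just before $t$ we have
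$$\tfrac{d}{dt}\big(\max_jP_j-\min_jP_j\big)\ge(1-\alpha)\kappa_1g_1-o(1)>0.$$
This positive gap cannot reach zero at $t$, a contradiction.

Next we bound the speed of a straddling flow in $B$. Let $u_j=w_j\cdot e_1$ and $G=g_1+g_2+g_3$, so that $G\ge\alpha A\tilde{\mathcal L}$. Choose $j,l$ with $p_j>0>p_l$. Then $q_l>0$, and (2) gives
$$\frac{\dot u_j}{b_j}\ge g_1-g_2-\delta^2G,\qquad\frac{\dot u_l}{b_l}\le\alpha g_1-g_2+\delta^2G,\qquad\frac{\dot z_j}{b_j}\ge\frac\alpha2g_3.$$
Consequently,
$$(1+\alpha)\frac{\dot u_j}{b_j}-2\frac{\dot u_l}{b_l}+\frac{\dot z_j}{b_j}\ \ge\ (1-\alpha)(g_1+g_2)+\frac\alpha2g_3-4\delta^2G\ \ge\ cG.$$
It follows that $\|\dot\eta\|\ge cA(\min_jb_j)\tilde{\mathcal L}$. Together with (F1) and (3), this gives
$$\frac{d}{dt}\log\frac1{\tilde{\mathcal L}}\ge cA\big(\min_jb_j\big)\|\dot\eta\|,\qquad\frac{d}{dt}\tilde{\mathcal L}\le-c\,\tilde{\mathcal L}^2.\tag{8}$$

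Let $S$ be the length traveled since $t_1$. By (7), there is a constant $\ell_0>0$ such that $A,b_j\ge cN$ while $S\le\ell_0N$. Over this length, (8) increases $\log(1/\tilde{\mathcal L})$ by at least $cN^3$. By (3) and (8), a further constant length $\ell_1$ increases it by at least $\log6$.

While $S\le\ell_0N+\ell_1$, we have $\|\eta\|\le CN$, so the flow is in $B$ and these estimates apply. Since $\tilde{\mathcal L}(\eta(t_1))\le3$, at $S=\ell_0N+\ell_1$ we obtain
$$\tilde{\mathcal L}\le\tfrac12,\qquad\log(1/\tilde{\mathcal L})\ge cN^3\ge c\|\eta\|^3.$$

Until this length is reached, (8) and the norm bound give
$$e^{-CN^3}\le\tilde{\mathcal L}\le\frac{C}{t-t_1}.$$
So the loss is at most $\frac12$ by time $t_1+C$, and we choose $t_*=C\log(1/\delta)$ to exceed this time. The same inequalities show that the length is reached by time $t_{**}=t_*+Ce^{CN^3}$. Now apply (F3). ∎

**Step 4: Almost every perturbation straddles.** Let $\mathcal L^{\rm lin}$ be the smooth loss of the model $\alpha A\sum_jb_jw_j\cdot x$, and let $\varphi_t$ be its gradient flow map. For $b>0$ we have $\nabla\mathcal L^{\rm lin}(T\theta)=T\nabla\mathcal L(\theta)$, so $\varphi_t(T\theta_0)=T\theta(t)$. Moreover,
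$$\tilde{\mathcal L}=\mathcal L^{\rm lin}\ \text{ wherever all }b_j>0\text{ and, for each }i,\text{ the numbers }w_j\cdot x_i\text{ share a strict sign.}\tag{9}$$

For $\eta_0$ near $T\theta_0$, let $\tau_j(\eta_0)$ be the first zero of $t\mapsto p_j(\varphi_t(\eta_0))$. By the implicit function theorem, $\tau_j$ is smooth. At $T\theta_0$ it equals $t_0$ and has differential
$$d\tau_j=-\frac{d(p_j\circ\varphi_{t_0})}{c_j\,\dot p(t_0)}.$$
These $k$ differentials are linearly independent, because $\varphi_{t_0}$ is a local diffeomorphism. So, in a small neighborhood $O$ of $T\theta_0$, the set $Z=\{\tau_1=\dots=\tau_k\}$ is a submanifold of codimension $k-1$.

Let $\eta_0\in O\setminus Z$. By (4) and (9), every wide flow from $\eta_0$ equals $\varphi_t(\eta_0)$ until $t_1=\min_j\tau_j$. At that time $\max_jp_j=0>\min_jp_j$. Near $t_1$ we therefore have $H_1<0$ and all $q_j>0$, and (5) gives
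$$\dot p_j\ge\alpha Ab_j(\kappa_1\lambda_1-\kappa_2\lambda_2+\kappa_3\lambda_3).$$
By (6), the right side is close to $c_j\dot p(t_0)>0$ when $O$ is small. So the flow straddles immediately after $t_1$. Lemma B.1 and (F3) prove part 3.

For part 4, let $\eta_0\to T\theta_0$ within $O\setminus Z$ and extract a limit flow by (F2). The inequalities of Lemma B.1 at the fixed times $t_*$ and $t_{**}$ pass to the limit, and (F3) gives (1).

**Step 5: The embedded solution.** Each $w(t)\cdot x_i$ is analytic and nonzero at $t=0$, so its zeros are isolated. By (9), $T\theta(t)$ is a wide gradient flow.

At $\bar\theta$, the KKT conditions give $A=b=\|w\|$. They also express $w$ as a nonnegative combination of those $y_ix_i$ that attain the minimum margin. Thus $w$ is a maximum-margin linear separator. If $\gamma_{\rm lin}$ is the maximum linear margin, then $\gamma(\bar\theta)=\alpha\gamma_{\rm lin}/3^{3/2}$.

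Near $T\bar\theta$, the wide outputs on the data equal $\alpha A\sum_jb_jw_j\cdot x_i$. The Cauchy-Schwarz and AM-GM inequalities give $A\|\sum_jb_jw_j\|\le\|\eta\|^3/3^{3/2}$. So $\gamma(\eta)\le\gamma(T\bar\theta)$ there, which proves part 2. ∎

### B.2 Proof of Theorem 5.3

**Step 1: A point with two kinks.** Define $\theta^*$ as follows.

- The neuron to be split, numbered first, has incoming weight $w=e_2$. The other first-layer neurons have incoming weight $e_1$.
- The first neuron of the second layer has incoming weights $\big(1,-\frac1{d_1-1},\dots,-\frac1{d_1-1}\big)$.
- All other weights equal $1$.

Take $(x_1,y_1)=(\beta e_1,+1)$, with $\beta>0$ to be chosen, and $(x_2,y_2)=(e_1+e_2,-1)$. The second-layer preactivations are $(-\beta,(d_1-1)\beta,\dots,(d_1-1)\beta)$ on $x_1$ and $(0,d_1,\dots,d_1)$ on $x_2$. All later preactivations are positive.

So exactly two preactivations vanish at $\theta^*$. One is $p(\theta)=w\cdot x_1$. The other is the first second-layer preactivation on $x_2$, denoted $H(\theta)$. Both are smooth near $\theta^*$. At $\theta^*$ we have $\langle\nabla p,\nabla H\rangle=\beta\neq0$. The two gradients are linearly independent, since only $H$ depends on second-layer weights.

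Write $\sigma(z)=\alpha z+(1-\alpha)z_+$. Near $\theta^*$, the loss is a smooth function of $(\theta,p_+,H_+)$. By the choice of labels, its derivative in $p_+$ is negative and its derivative in $H_+$ is positive. Every element of $-\partial^\circ\mathcal L$ therefore has the form
$$f+\lambda s\,\nabla p-\mu r\,\nabla H.\tag{10}$$
Here $f,\lambda,\mu$ are Lipschitz functions of $\theta$ with $\lambda,\mu>0$, and $s,r\in[0,1]$ are subgradients of $z\mapsto z_+$ at $p$ and $H$ respectively. Since $\lambda$ stays bounded as $\beta\to0$, we can fix $\beta$ so that $\lambda\|\nabla p\|<\frac14\mu\|\nabla H\|$ at $\theta^*$.

**Step 2: Choosing the other samples.** Call an input *regular* if none of its hidden preactivations vanishes at $\theta^*$. Adding regular samples changes only $f$ in (10). Let $V$ be the span of the vectors $\nabla_\theta\Phi(\theta^*;x)$ over all regular $x$.

For $a>0$, the sample $(ax,y)$ adds $ya\,e^{-ya\Phi(\theta^*;x)}\nabla_\theta\Phi(\theta^*;x)$ to $f(\theta^*)$. By choosing $a$ and $y$ and repeating samples, we obtain any real coefficient. Thus finitely many regular samples can add any prescribed vector of $V$.

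The space $V$ is closed. It therefore contains the two one-sided limits of $\nabla_\theta\Phi(\theta^*;x)$ at $x_1$, and the two at $x_2$. Their differences are nonzero multiples of $\nabla p$ and $\nabla H$. The limits from the negative sides span the contribution of the first two samples to $f(\theta^*)$. Hence $f(\theta^*)$ can be made equal to any linear combination of $\nabla p$ and $\nabla H$.

With all quantities evaluated at $\theta^*$, put
$$\chi=\frac{\langle\nabla p,\nabla H\rangle}{\|\nabla H\|^2},\qquad v=\nabla p-\chi\nabla H,\qquad\omega=\chi\langle\nabla p,\nabla H\rangle,\qquad\nu=\tfrac12\lambda\omega\min_jc_j^2.$$
Then $v\ne0$, $v\perp\nabla H$, and $0<\omega<\|\nabla p\|^2$. Choose the additional samples so that
$$f(\theta^*)=\frac\mu2\nabla H+\nu\frac{v}{\|v\|^2}.$$
Below, $o(1)$ denotes a quantity that is uniformly as small as we wish when the inputs are near the chosen ones and the parameters are near $\theta^*$ or $T\theta^*$.

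**Step 3: The narrow flow is stable.** Put $\hat p=p-\chi H$. Every velocity (10) gives
$$\dot H=\mu(\tfrac12-r)\|\nabla H\|^2+\lambda s\langle\nabla p,\nabla H\rangle+o(1),\qquad\tfrac{d}{dt}\hat p=\nu+\lambda s\|v\|^2+o(1).\tag{11}$$
Thus $|H|$ decreases at a rate bounded below whenever $H\ne0$, and $\hat p$ increases at rate at least $\nu/2$.

Fix neighborhoods in which these estimates and those of Step 4 hold. Fix $\tau$ so small that flows starting close to $\theta^*$ or $T\theta^*$ remain well inside them until time $\tau$. Choose $\theta_0$ close to $\theta^*$ with $p<0$, $H<0$ and $|H|\ll|p|\ll\tau$. These requirements define a nonempty open set of inputs and initial points.

Every narrow flow from $\theta_0$ reaches $\{H=0\}$ transversally while $p<0$, and then remains on that surface. There $p=\hat p$, so $p$ crosses zero exactly once, at a time $t_0<\tau/2$. Fix such a flow $\theta$.

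Let $\vartheta$ be a forced arc as in Definition 3.2. Put $\Delta=\|\vartheta-\theta\|$ and $J=\{t:p(\vartheta(t))\,p(\theta(t))\le0\}$. Outside $J$, the two arcs have the same $s$. If $r'$ and $r$ are their respective second-layer slopes, then
$$\big\langle r'(\mu\nabla H)(\vartheta)-r(\mu\nabla H)(\theta),\ \vartheta-\theta\big\rangle=\mu(\theta)(r'-r)\big(H(\vartheta)-H(\theta)\big)+O(\Delta^2).$$
This is at least $-C\Delta^2$, by convexity of $z\mapsto z_+$. Therefore
$$\dot\Delta\le C\Delta+\|e\|+C\,\mathbf 1_J.\tag{12}$$

Up to $t_1=\inf J$, this gives $\Delta\le CE$. At $t_1$, both values of $p$ are $O(E(t_1))$. For small $E$, the flow $\theta$ has thus already reached $\{H=0\}$. For $t\ge t_1$, integrating (11) with the forcing gives
$$|H(\vartheta(t))|\le CE(t),\qquad\min\big(p(\vartheta(t)),\,p(\theta(t))\big)\ge\tfrac\nu2(t-t_1)-CE(t).$$
So $J\cap[0,t]$ has measure at most $CE(t)$. By (12) and Grönwall's inequality, $\Delta(t)\le CE(t)$. For small $E$, this also keeps $\vartheta$ in the chosen neighborhood. Part 1 follows.

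**Step 4: The copies separate.** In the wide network, put $p_j=w_j\cdot x_1/c_j$ and let $\tilde H$ be the counterpart of $H$. When the activation slopes are frozen and equal across copies, the gradients of the loss and of $\tilde H$ at $T\theta$ are the images under $T$ of the narrow gradients. This is the backpropagation computation of [13].

At $T\theta^*$, the derivative of the wide loss in $(p_j)_+$ is $-c_j^2\lambda$. So, with coefficients evaluated at $\theta^*$, every wide velocity has the form
$$Tf+\lambda\sum_jc_j^2s_j\nabla p_j-\mu r\,T\nabla H+o(1),$$
where $s_j$ and $r$ are subgradients of $z\mapsto z_+$ at $p_j$ and $\tilde H$. The vectors $\nabla p_j$ are mutually orthogonal, and
$$\|\nabla p_j\|=\|\nabla p\|/c_j,\qquad\langle\nabla p_j,Tu\rangle=\langle\nabla p,u\rangle\quad\text{for all }u.$$

Put $\bar s=\sum_jc_j^2s_j$. Then $\tilde H$ obeys the first equation of (11) with $\bar s$ in place of $s$, so $\{\tilde H=0\}$ is attracting. Also,
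$$\dot p_j=\nu+\mu(\tfrac12-r)\langle\nabla p,\nabla H\rangle+\lambda s_j\|\nabla p\|^2+o(1).$$
On $\{\tilde H=0\}$, we eliminate $r$ using $\frac{d}{dt}\tilde H=0$ and obtain
$$\dot p_j=\nu+\lambda s_j\|\nabla p\|^2-\lambda\bar s\,\omega+o(1).$$
By the choice of $\nu$, it follows that
$$\dot p_j\ge\tfrac\nu2\ \text{ if }s_j\ge\bar s,\qquad\dot p_l\le-\tfrac\nu2\ \text{ if }p_l<0<\max_jp_j.\tag{13}$$

Until some $p_j$ vanishes, a wide flow from near $T\theta_0$ consists of a smooth flow, a transversal arrival at $\{\tilde H=0\}$, and a smooth sliding flow on that surface. From $T\theta_0$ itself, it equals $T\theta(t)$. At a fixed time slightly before $t_0$, its state is a smooth function of $\eta_0$. This function is a submersion onto $\{\tilde H=0\}$, because its restriction to a level set of the arrival time is a local diffeomorphism.

Continue the smooth sliding flow with every $(p_j)_+$ replaced by $0$, and let $\tau_j(\eta_0)$ be the time at which it crosses $p_j=0$. The crossings are transversal, and $dp_1,\dots,dp_k,d\tilde H$ are linearly independent. So the $d\tau_j$ are linearly independent, and the $\tau_j$ are pairwise distinct for almost every $\eta_0$ near $T\theta_0$.

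For such an $\eta_0$, one $p_j$ reaches zero before time $\tau/2$ while all the others are negative. As long as the others are negative, $\bar s=c_j^2s_j\le s_j$. By (13), $p_j$ becomes positive and keeps increasing, and the others decrease. Hence $p_j(\tau)-p_l(\tau)\ge\nu\tau/4$ for every $l\ne j$.

The linear function $p_j-p_l$ vanishes on $\operatorname{Im}T$, which gives the distance bound. Letting $\eta_0\to T\theta_0$ and applying (F2) gives the flow from $T\theta_0$. ∎

## C Proofs from Section 6

### C.1 Proof of Theorem 6.1

We use the notation of Appendix B.1. Primed constants may depend on the dataset, but not on $\varepsilon$ or $h$.

**Part 1.** For small $\varepsilon$ and $h$, the iterates of gradient descent on $\mathcal L$ and on $\mathcal L^{\rm lin}$ stay within $O(h)$ of their smooth flows up to step $m_*$. In particular, they stay in a fixed compact set with $b,b_j>0$. On this set, each step changes distances by a factor in $[1-C'h,\,1+C'h]$.

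Gradient descent on $\mathcal L^{\rm lin}$ takes $T\theta^0$ to $T\theta^m$. Its iterates from $\eta^0$ are therefore within $C'\varepsilon$ of $T\theta^m$. By (9), they equal $\eta^m$ unless $|w^m\cdot x_i|\le C'\varepsilon$ for some $i$ and some $m\le m_*$.

The maps $\theta^0\mapsto\theta^m$ are uniformly bi-Lipschitz, so $\theta^m$ has uniformly bounded density and support. Each exceptional event thus has probability $O(\varepsilon)$. A union bound over the $O(1/h)$ events proves part 1.

**Part 2.** Almost surely, the numbers $d\tau_j(T\theta^0)\,\xi$ are not all equal. Fix such a pair $(\theta^0,\xi)$, on which primed constants may now depend. Then
$$\max_j\tau_j(\eta^0)-\min_j\tau_j(\eta^0)\ge c'\varepsilon.$$

Write $p^+=\max_jp_j$ and $p^-=-\min_jp_j$, and let $m_1$ be the first step with $p^+\ge0$. Up to that step, the iterates are those of $\mathcal L^{\rm lin}$ and lie within $O(h)$ of $\varphi_{mh}(\eta^0)$. The crossings are transversal and $h=o(\varepsilon)$. So $m_1h=\min_j\tau_j+O(h)$, and at step $m_1$,
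$$0\le p^+\le C'h,\qquad p^-\ge c'\varepsilon.\tag{14}$$

Each step changes $p_j$ by $hv_j$, where $v_j$ is the right side of (5). Near $\eta^*$, all $q_j$ are positive, so
$$v_j=Ab_j\big(\kappa_1\lambda_1r_1s_{1j}-\alpha(\kappa_2\lambda_2-\kappa_3\lambda_3)\big).$$
At $\eta^*$ we have $\lambda_1=1$ and
$$\alpha\kappa_1<\kappa_2\lambda_2-\kappa_3\lambda_3<\kappa_1.$$
The first inequality follows from $\lambda_2\ge1-C\delta^{1/4}$, and the second from $\dot p(t_0)>0$. Hence there are $\nu,M>0$ such that, in a fixed ball around $\eta^*$, we have $|v_j|\le M$ and
$$v_j\ge\nu\ \text{ if }p_j>0\text{ or }H_1<0,\qquad v_j\le-\nu\ \text{ if }p_j<0\text{ and }H_1>0.$$
Since the $b_j$ are bounded above and below in this ball, there is also $\beta\in(0,1)$ such that $H_1\le0<p^+$ implies $p^-\ge\beta p^+$.

The iterates stay in the ball for a fixed positive time after step $m_1$. During this time, $p^+$ increases by at least $\nu h$ per step. This includes the first step, since $p^+=0$ and (14) together imply $H_1<0$.

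Put $\beta'=\min(\beta/2,\,\nu/M)$. After a bounded number of steps, $p^+\ge4Mh/\beta$. By (14) and $h=o(\varepsilon)$, we have $p^-\ge\beta'p^+$ when this first happens. This inequality then persists, by considering two cases.

- If $H_1>0$, then $p^-$ gains at least $\nu h$ and $p^+$ gains at most $Mh$.
- If $H_1\le0$, then the next value of $p^-$ is at least $\beta p^+-Mh\ge\frac\beta2(p^++Mh)$, while the next value of $p^+$ is at most $p^++Mh$.

By (F2), every subsequence of the interpolated iterates has a further subsequence converging to a wide gradient flow. This flow equals $T\theta$ on $[0,t_0]$. Just after $t_0$, it satisfies $p^+\ge\nu(t-t_0)$ and $p^-\ge\beta'p^+$, so it straddles. Lemma B.1 therefore gives
$$\limsup\tilde{\mathcal L}(\eta^{m_*})\le\tfrac12.$$
Meanwhile,
$$\tilde{\mathcal L}(T\theta^{m_*})=\mathcal L(\theta^{m_*})\to\mathcal L(\theta(t_*))\ge\tfrac32.$$
Both statements hold for almost every $(\theta^0,\xi)$, and dominated convergence proves part 2. ∎
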